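# A Short Proof of the Mean Squared Error Expansion for Local Linear Smoothers with Set-Valued Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Molchanov, Molinari and Peng (2018) derived the mean squared error of a local linear smoother for random convex compact sets. This paper gives a short, self-contained proof under their assumptions: a bounded kernel with compact support, a Lipschitz design density that is positive at the point of estimation, bounded second derivatives, and i.i.d. square integrable errors independent of the design. The proof allows any bandwidth with $h_n\to0$ and $nh_n\to\infty$, and needs no bound on the diameters of the observed sets. It also leads to a functional limit theorem for the estimator centered at its conditional mean. With their deterministic centering and $h_n=cn^{-\beta}$, the limit theorem holds in the uniform metric if $1/5<\beta<1$, and for interval data if $\beta=1/5$. Examples show that the other cases require further assumptions.

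**Keywords:** Local linear regression; random sets; support function; negative weights; mean squared error.

## 1 Introduction

Outcomes are often recorded as sets. A survey may report only the bracket that contains an income, and a clinical study only the two visits between which a disease progressed. If the outcome is a random convex compact set $\boldsymbol Y\subset\mathbb R^d$ and the regressor $\boldsymbol x$ is observed exactly, the natural regression function is $M(x)=\mathbf E[\boldsymbol Y|\boldsymbol x=x]$. Li, Molchanov, Molinari and Peng (2018), henceforth LMMP, estimate $M(x_0)$ by a Minkowski sum of the observed sets with local linear weights. Their main result, Theorem 4.3, expands the mean squared error of this estimator. (All references to LMMP concern the manuscript of September 17, 2018.)

A proof has to overcome two obstacles. First, a negative weight reflects the set that it multiplies, so the estimator is not linear in the support functions of the data. Second, the error is averaged over the design, and the random denominator of the weights can be very small. LMMP use a calculus of $L_r$ orders of magnitude, together with an expansion of the reciprocal denominator taken from Fan (1993). They evaluate two moments of the sum of squared weights and deduce a bound for the sum of the negative weights. They then carry the resulting width terms through both the bias and the variance.

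This paper removes both obstacles with one random variable $T$, the largest standardized deviation of four kernel averages. If $T\le(nh_n)^{1/4}$, every weight equals the corresponding kernel weight times a factor close to one. No weight is then negative, and the expansion reduces to Taylor's formula. If $T>(nh_n)^{1/4}$, the conditional risk is bounded by a fixed power of $T$. This case is negligible because $T$ has a bounded exponential moment, which follows from $e^t\le1+t+t^2$ for $|t|\le1$. Thus the proof needs no expansion of inverse moments, no separate estimate for negative weights, and no width functions.

The result is slightly stronger than the original: the bandwidth need not be a power of $n$, and the diameters of the observations need not be bounded. The same argument also settles the companion limit theorem, Theorem 4.4 of LMMP, which is stated for $h_n=cn^{-\beta}$ with any $0<\beta<1$. We prove it for all these bandwidths when the estimator is centered at its conditional mean. With the centering of LMMP, we prove it for $\beta>1/5$, and for $\beta=1/5$ if $d=1$. In each remaining case we give a counterexample and a sufficient additional condition.

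**Related literature.** The estimator, the assumptions and the form of both theorems are due to LMMP, and we know of no other route to their expansion. The regularized weights and the expansion for real-valued outcomes come from Fan (1993). Seifert and Gasser (1996) explain why regularization is needed, and Hall and Marron (1997) study how much of it ensures the classical mean squared error formula.

The ingredients of our proof are familiar for real-valued outcomes. The comparison with kernel weights is the equivalent kernel approximation of Fan and Gijbels (1996), and expansions conditional on the design appear in Ruppert and Wand (1994). Discarding degenerate designs by an exponential inequality is a standard device, used for example by Audibert and Tsybakov (2007). Hansen (2004) exploits the asymptotic irrelevance of negative local linear weights in estimating conditional distributions. For random sets, Kurisu, Okamoto and Otsu (2025) show how the signs of the weights govern the agreement between weighted Aumann expectations and global Fréchet regression. Our contribution is to combine these ideas into a direct proof of the unconditional set-valued expansion. The limit theorem rests on a weighted version of the central limit theorem of Jain and Marcus (1975), which we prove in the case needed. None of the results just mentioned is used as a step in the proofs.

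**Structure of the paper.** Section 2 fixes notation and rescales the weights. Section 3 recalls the estimator and the assumptions. Section 4 states the results, and Section 5 offers closing remarks. Appendix A contains the proofs and Appendix B the counterexamples.

## 2 Notation and preliminaries

For a non-empty convex compact set $A\subset\mathbb R^d$, let $s(A,v)=\sup_{a\in A}v^\top a$ be its support function. It is Lipschitz on $\mathbb R^d$ with constant $\|A\|=\sup_{a\in A}\|a\|$. Minkowski sums with real coefficients satisfy

$$
s\Big(\sum_i t_iA_i,v\Big)=\sum_i|t_i|\,s\big(A_i,\operatorname{sign}(t_i)v\big). \tag{1}
$$

The distance $L$ between two such sets is given by

$$
L(A_1,A_2)^2=\int_{\mathbb S^{d-1}}\big(s(A_1,v)-s(A_2,v)\big)^2\,dv,
$$

where $dv$ is the uniform measure on the unit sphere (counting measure on $\{-1,1\}$ if $d=1$).

The design points $\boldsymbol x_1,\dots,\boldsymbol x_n$ are i.i.d. real random variables with density $f$, and $\mathbf E_{\boldsymbol x}$ denotes conditional expectation given all of them. Fix $x_0\in\mathbb R$ and a bandwidth $h=h_n$, and put

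$$
N=nh,\qquad f_0=f(x_0),\qquad \boldsymbol z_i=(\boldsymbol x_i-x_0)/h .
$$

**Assumption A** (Kernel). *The function $K$ is bounded and nonnegative, vanishes outside $[-c_K,c_K]$, and satisfies $\int K(z)\,dz=1$ and $\int zK(z)\,dz=0$.*

Write $V_K=\int z^2K(z)\,dz>0$ and $R_K=\int K(z)^2\,dz$. With $\boldsymbol s_j=n^{-1}\sum_iK(\boldsymbol z_i)(\boldsymbol x_i-x_0)^j$, the weights in equation (8) of LMMP are

$$
\ell_i=\frac{K(\boldsymbol z_i)}{n}\,\frac{\boldsymbol s_2-(\boldsymbol x_i-x_0)\boldsymbol s_1}{\boldsymbol s_2\boldsymbol s_0-\boldsymbol s_1^2+n^{-4}} .
$$

Let $S_j=N^{-1}\sum_iK(\boldsymbol z_i)\boldsymbol z_i^j$ and $D=S_0S_2-S_1^2$. The Cauchy–Schwarz inequality gives $D\ge0$. Since $\boldsymbol s_j=h^{j+1}S_j$,

$$
\ell_i=\frac{K(\boldsymbol z_i)}{N}\,\frac{S_2-\boldsymbol z_iS_1}{D+N^{-4}},
\qquad
\sum_i\ell_i=\frac{D}{D+N^{-4}},
\qquad
\sum_i\ell_i\boldsymbol z_i=0. \tag{2}
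$$

All estimates below are asserted for sufficiently large $n$. The bounds implied by $O(\cdot)$ and $o(\cdot)$ are deterministic, and do not depend on $i$, on $v$ or on the sample.

## 3 The smoother for random sets

Let $(\boldsymbol x_i,\boldsymbol Y_i)$, $i=1,\dots,n$, be i.i.d. pairs, where the $\boldsymbol Y_i$ are non-empty random convex compact sets in $\mathbb R^d$. The regression function $M(x)$ is the convex compact set with support function

$$
m(x,v)=s(M(x),v)=\mathbf E[s(\boldsymbol Y_1,v)\,|\,\boldsymbol x_1=x].
$$

Primes on $m$ denote derivatives in $x$. The estimator and its mean squared error are

$$
\hat{\boldsymbol M}(x_0)=\sum_i\ell_i\boldsymbol Y_i,
\qquad
\mathrm{MSE}(x_0)=\mathbf E\,L\big(\hat{\boldsymbol M}(x_0),M(x_0)\big)^2 .
$$

**Assumption B** (Errors). *Given the design, the functions $\varepsilon_i(v)=s(\boldsymbol Y_i,v)-m(\boldsymbol x_i,v)$ are independent copies of a fixed centered random function $\varepsilon$. Its covariance $C(v,u)=\mathbf E[\varepsilon(v)\varepsilon(u)]$ satisfies $\sup_{v\in\mathbb S^{d-1}}C(v,v)<\infty$.*

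**Assumption C** (Regression function). *The derivative $m''(x,v)$ exists and is bounded on $\mathbb R\times\mathbb S^{d-1}$.*

**Assumption D** (Design). *The density $f$ is Lipschitz on $\mathbb R$ with constant $\gamma$, and $f_0>0$.*

These are the assumptions of LMMP with one omission. Their Assumption B(ii) confines each $\boldsymbol Y_i$ to an integrable random translate of a fixed compact set, and it is not needed here.

We record two consequences of Assumption C. First, $m$ is bounded on $[x_0-1,x_0+1]\times\mathbb S^{d-1}$. Indeed, it lies within $\frac12\sup|m''|$ of its linear interpolant between $x_0-1$ and $x_0+1$, and the sets $M(x_0\pm1)$ are compact. Second, let

$$
\omega_n(v)=\sup_{0<|t|\le c_Kh}t^{-2}\Big|m(x_0+t,v)-m(x_0,v)-t\,m'(x_0,v)-\tfrac12t^2m''(x_0,v)\Big| .
$$

The Lagrange form of Taylor's remainder gives $\omega_n\le\sup|m''|$. The Peano form gives $\omega_n(v)\to0$ for each $v$ as $h\to0$. The function $\omega_n$ is measurable, since rational $t$ suffice in the supremum. By dominated convergence,

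$$
\int_{\mathbb S^{d-1}}\omega_n(v)^2\,dv\to0. \tag{3}
$$

## 4 Asymptotic properties of the smoother

For a function $g$, put $S(g)=N^{-1}\sum_i g(\boldsymbol z_i)$. Let $g$ range over the four functions $K(z)$, $zK(z)$, $z^2K(z)$ and $K(z)^2$, the first three of which give $S_0,S_1,S_2$. Define

$$
T=\sqrt N\max_g|S(g)-\mathbf ES(g)|,
\qquad
G=\{T\le N^{1/4}\},
\qquad
\delta=h+\frac{1+T}{\sqrt N}.
$$

The event $G$ depends only on the design. On $G$ we have $\delta\le h+2N^{-1/4}$ as soon as $N\ge1$. The following proposition contains all the information about the weights that we need.

**Proposition 4.1.** *Let Assumptions A and D hold, and let $h\to0$ and $N\to\infty$. Then $\mathbf Ee^T=O(1)$. On $G$, all weights are nonnegative and*

$$
\sum_i\ell_i=1+O(N^{-4}),
\qquad
\sum_i\ell_i\boldsymbol z_i^2=V_K+O(\delta),
\qquad
N\sum_i\ell_i^2=\frac{R_K}{f_0}+O(\delta). \tag{4}
$$

*The complement of $G$ satisfies*

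$$
\mathbf P(G^c)\le\mathbf E\Big[\Big(1+\sum_i|\ell_i|\Big)^2\mathbf 1_{G^c}\Big]=O(N^{-2}). \tag{5}
$$

The proofs of this proposition and of the two theorems below are in Appendix A. The first theorem is the main result. Taking $h_n=cn^{-\beta}$ with $c>0$ and $0<\beta<1$ gives Theorem 4.3 of LMMP.

**Theorem 4.2.** *Let Assumptions A–D hold, and let $h_n\to0$ and $nh_n\to\infty$. Then*

$$
\mathrm{MSE}(x_0)=\frac{h_n^4V_K^2}{4}\int_{\mathbb S^{d-1}}m''(x_0,v)^2\,dv
+\frac{R_K}{nh_nf(x_0)}\int_{\mathbb S^{d-1}}C(v,v)\,dv
+o\Big(h_n^4+\frac1{nh_n}\Big).
$$

*For each $f_*>0$, the remainder is uniform over all $\gamma$-Lipschitz densities with $f(x_0)\ge f_*$.*

**Remark 4.3.** LMMP understand orders of magnitude uniformly over Lipschitz densities. A lower bound on $f(x_0)$ must be part of that convention. For a fixed large $n$, inequalities (9) and (12) below bound the mean squared error over all densities, because $S_0\le h^{-1}\sup K$. A nonzero variance term, in contrast, is unbounded as $f(x_0)\downarrow0$.

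For the limit theorem, consider the following processes on $\mathbb S^{d-1}$:

$$
\begin{aligned}
U_n(v)&=\sqrt{nh_n}\,\Big(s(\hat{\boldsymbol M}(x_0),v)-\mathbf E_{\boldsymbol x}s(\hat{\boldsymbol M}(x_0),v)\Big),\\
Z_n(v)&=\sqrt{nh_n}\,\Big(s(\hat{\boldsymbol M}(x_0),v)-m(x_0,v)-\tfrac12h_n^2V_K\,m''(x_0,v)\Big).
\end{aligned}
$$

The second is the process in Theorem 4.4 of LMMP.

**Theorem 4.4.** *Let Assumptions A–D hold, and let $h_n\to0$ and $nh_n\to\infty$.*

*(i) In the space of continuous functions on $\mathbb S^{d-1}$ with the uniform metric, $U_n$ converges in distribution to a centered Gaussian process $\zeta$ with covariance $R_KC(v,u)/f(x_0)$.*

*(ii) Suppose in addition that*

$$
nh_n^5\Big(h_n+\sup_v\omega_n(v)\Big)^2\to0. \tag{6}
$$

*Then $\sup_v|Z_n(v)-U_n(v)|\to0$ in probability, so $Z_n$ also converges in distribution to $\zeta$ in the uniform metric.*

The paths of $Z_n$ are continuous exactly when $m''(x_0,\cdot)$ is, which the formulation of LMMP presupposes. Otherwise the convergence in (ii) takes place among bounded functions.

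**Remark 4.5.** Let $h_n=cn^{-\beta}$ with $0<\beta<1$. Condition (6) is automatic if $\beta>1/5$, since $\omega_n$ is bounded. It is also automatic if $\beta=1/5$ and $d=1$, since the sphere then has two points. Appendix B shows that for every other pair $(\beta,d)$, the assumptions of LMMP do not imply convergence of $Z_n$. More smoothness enlarges the range. Condition (6) holds for $\beta=1/5$ if $m''$ is jointly continuous, and for $\beta>1/7$ if $m''$ is Lipschitz in $x$ uniformly in $v$.

## 5 Conclusions

Under Assumptions A and D, negative weights occur only on an event so rare that a crude bound on the risk disposes of it. On the complementary event the set-valued smoother is linear in the support functions, and its error is computed as for real-valued data. This reduction uses the compact support of the kernel and the continuity and positivity of the density at $x_0$. It does not cover boundary points of the design.

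## A Proofs of the results

We use the elementary estimate that underlies Bernstein's inequality. If $|\xi|\le1$, then

$$
\mathbf Ee^{\xi}\le1+\mathbf E\xi+\mathbf E\xi^2\le\exp(\mathbf E\xi+\mathbf E\xi^2).
$$

Apply this to $\xi_i$ and to $-\xi_i$, and use $e^{|t|}\le e^t+e^{-t}$. For independent $\xi_i$ with $|\xi_i|\le1$, we obtain

$$
\mathbf E\exp\Big|\sum_i(\xi_i-\mathbf E\xi_i)\Big|\le2\exp\Big(\sum_i\mathbf E\xi_i^2\Big). \tag{7}
$$

*Proof of Proposition 4.1.* For each of the four functions $g$, the variables $\xi_i=g(\boldsymbol z_i)/\sqrt N$ are eventually bounded by one, and

$$
\sum_i\mathbf E\xi_i^2=\int g(z)^2f(x_0+hz)\,dz=O(1).
$$

Summing (7) over $g$ gives $\mathbf Ee^T=O(1)$. Moreover, $\mathbf ES(g)=\int g(z)f(x_0+hz)\,dz=f_0\int g+O(h)$, so

$$
S(g)=f_0\int g+O(\delta).
$$

On $G$ we have $\delta=o(1)$. In (2), the denominator $D+N^{-4}$ equals $f_0^2V_K+O(\delta)$. The numerator $S_2-\boldsymbol z_iS_1$ equals $f_0V_K+O(\delta)$ whenever $K(\boldsymbol z_i)\neq0$, because then $|\boldsymbol z_i|\le c_K$. Therefore

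$$
\ell_i=\frac{K(\boldsymbol z_i)}{Nf_0}\big(1+O(\delta)\big)\ge0\qquad\text{on }G. \tag{8}
$$

The first relation in (4) follows from (2), since the denominator is bounded away from zero. The other two follow from (8) and the expansions of $S(z^2K)$ and $S(K^2)$.

For every design, $D\ge0$, and $|S_2-\boldsymbol z_iS_1|\le2c_K^2S_0$ whenever $K(\boldsymbol z_i)\ne0$. Hence

$$
\sum_i|\ell_i|\le2c_K^2N^4S_0^2. \tag{9}
$$

On $G^c$ we have $1\le N<T^4$ and $S_0=O(T)$, so the right-hand side is $O(T^{18})$. Consequently,

$$
N^2\Big(1+\sum_i|\ell_i|\Big)^2\mathbf 1_{G^c}=O(T^{44})=O(e^T).
$$

Taking expectations proves (5). □

*Proof of Theorem 4.2.* Let $A_n$ be the sum of the two leading terms in the statement, so that $A_n=O(h^4+N^{-1})$. Abbreviate $L=L(\hat{\boldsymbol M}(x_0),M(x_0))$.

On $G$ the weights are nonnegative, so (1) gives

$$
s(\hat{\boldsymbol M}(x_0),v)-m(x_0,v)=b(v)+\sum_i\ell_i\varepsilon_i(v),
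\qquad
b(v)=\sum_i\ell_im(\boldsymbol x_i,v)-m(x_0,v). \tag{10}
$$

Expand $m(x_0+h\boldsymbol z_i,v)$ to second order. If $\ell_i\neq0$, the remainder is at most $h^2\boldsymbol z_i^2\omega_n(v)$ in absolute value. The linear terms cancel by (2), and (4) yields

$$
b(v)=\tfrac12h^2V_K\,m''(x_0,v)+O\big(h^2\delta+h^2\omega_n(v)+N^{-4}\big)\qquad\text{on }G. \tag{11}
$$

Given the design, the errors are centered and independent. Thus (3), (4), (10) and (11) show that, on $G$,

$$
\mathbf E_{\boldsymbol x}L^2=\int b(v)^2\,dv+\sum_i\ell_i^2\int C(v,v)\,dv=A_n+o(h^4+N^{-1}).
$$

For an arbitrary design, $\ell_i\ne0$ implies $|\boldsymbol x_i-x_0|\le c_Kh\le1$. For such $i$ and every unit vector $v$,

$$
\mathbf E_{\boldsymbol x}s(\boldsymbol Y_i,v)^2=m(\boldsymbol x_i,v)^2+C(v,v)=O(1).
$$

Apply the triangle inequality for the conditional $L_2$-norm to (1), and integrate over $v$. This gives

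$$
\mathbf E_{\boldsymbol x}L^2=O\Big(\big(1+\textstyle\sum_i|\ell_i|\big)^2\Big). \tag{12}
$$

Using (12) on $G^c$ and applying (5), we conclude that

$$
\mathrm{MSE}(x_0)=\mathbf P(G)A_n+o(h^4+N^{-1})+O(N^{-2})=A_n+o(h^4+N^{-1}).
$$

Finally, a triangle of area $f(x)^2/\gamma$ lies under the graph of $f$ for every $x$, so $f\le\sqrt\gamma$. All the bounds above therefore depend on $f$ only through $\gamma$ and a lower bound for $f_0$. This proves the uniformity. □

*Proof of Theorem 4.4.* (i) On $G$, equation (10) gives $U_n=\sum_ia_i\varepsilon_i$ with $a_i=\sqrt N\ell_i\ge0$. By (8) and (4), uniformly on $G$,

$$
\max_ia_i\to0,\qquad\sum_ia_i^2\to R_K/f_0. \tag{13}
$$

It suffices to prove that $\sum_ia_i\varepsilon_i$ converges to $\zeta$ for every deterministic nonnegative array satisfying (13). Indeed, the errors are independent of the design, so the conditional law of $U_n$ then converges along every sequence of designs in $G$. Hence $\mathbf E_{\boldsymbol x}\varphi(U_n)\to\mathbf E\varphi(\zeta)$ uniformly on $G$ for each bounded continuous $\varphi$, and $\mathbf P(G)\to1$.

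Fix such an array. Regard $\varepsilon_i$, a difference of support functions, as a function on $\mathbb R^d$, and let $\Lambda_i$ be its Lipschitz constant. With $e_1,\dots,e_d$ the standard basis,

$$
\Lambda_1\le\|\boldsymbol Y_1\|+\|M(\boldsymbol x_1)\|,
\qquad
\|\boldsymbol Y_1\|^2\le\sum_{j=1}^d\big(s(\boldsymbol Y_1,e_j)^2+s(\boldsymbol Y_1,-e_j)^2\big).
$$

So $\mathbf E_{\boldsymbol x}\Lambda_1^2<\infty$ almost surely. Since $\Lambda_1$ is independent of the design, $\mathbf E\Lambda_1^2<\infty$. By (13),

$$
\eta_n(t)=\sum_ia_i^2\,\mathbf E\big[\Lambda_i^2\mathbf 1\{a_i\Lambda_i>t\}\big]\to0\qquad\text{for every }t>0.
$$

As $|\varepsilon_i(v)|\le\Lambda_i\|v\|$, this implies Lindeberg's condition. The finite-dimensional distributions therefore converge to those of $\zeta$.

For tightness, put

$$
\tilde\varepsilon_i=\varepsilon_i\mathbf 1\{a_i\Lambda_i\le1\},
\qquad
W_n=\sum_ia_i(\tilde\varepsilon_i-\mathbf E\tilde\varepsilon_i).
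$$

The probability that some $\tilde\varepsilon_i$ differs from $\varepsilon_i$ is at most $\eta_n(1)$. Since $\mathbf E\varepsilon_i=0$, we also have $|\sum_ia_i\mathbf E\tilde\varepsilon_i(v)|\le\eta_n(1)$ on the sphere. It is thus enough to show that $W_n$ is tight.

For $u\ne v$ in $\mathbb R^d$, the variables $\xi_i=a_i(\tilde\varepsilon_i(u)-\tilde\varepsilon_i(v))/\|u-v\|$ satisfy $|\xi_i|\le1$ and $\sum_i\mathbf E\xi_i^2\le\mathbf E\Lambda_1^2\sum_ia_i^2=O(1)$. By (7),

$$
\mathbf E|W_n(u)-W_n(v)|^{d+1}\le c_1\|u-v\|^{d+1},
$$

with $c_1$ independent of $n$, $u$ and $v$. The Kolmogorov–Chentsov criterion (Kallenberg, 2002, Corollary 16.9) states that continuous processes on $\mathbb R^d$ are tight for locally uniform convergence if their values at the origin are tight and $\mathbf E|W_n(u)-W_n(v)|^p\le c_1\|u-v\|^{d+q}$ for some $p,q>0$. Here $W_n(0)=0$, so (i) follows.

(ii) On $G$, equations (10) and (11) give

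$$
\sup_v|Z_n(v)-U_n(v)|=O\Big(\sqrt{nh^5}\,\big(h+\sup_v\omega_n(v)\big)+h^2(1+T)+N^{-7/2}\Big).
$$

The right-hand side tends to zero in probability by (6) and $\mathbf Ee^T=O(1)$. Since $\mathbf P(G)\to1$, this proves (ii). □

## B Counterexamples for the deterministic centering

Take $x_0=0$, $h=cn^{-\beta}$, and any kernel and density satisfying Assumptions A and D. Let $\chi:\mathbb R\to[0,1]$ be smooth, compactly supported and equal to one near zero. In both examples $\boldsymbol Y_i=M(\boldsymbol x_i)+\boldsymbol\nu_i$, where the $\boldsymbol\nu_i$ are i.i.d., uniform on the unit ball and independent of the design. The sets $M(x)$ are uniformly bounded, so Assumption B holds, and so does Assumption B(ii) of LMMP. In both examples $m''(0,\cdot)=0$, so $Z_n=U_n+\sqrt N\,b$ on $G$.

**Example B.1** ($\beta<1/5$, any $d$). Choose $\alpha>0$ with $\beta(5+2\alpha)<1$. Let $M(x)$ be the centered ball of radius $\chi(x)|x|^{2+\alpha}$, which satisfies Assumption C. On $G$ the weights are nonnegative and sum to at most one, so Jensen's inequality gives

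$$
\sqrt N\,b(v)=\sqrt{nh^{5+2\alpha}}\sum_i\ell_i|\boldsymbol z_i|^{2+\alpha}
\ge\sqrt{nh^{5+2\alpha}}\Big(\sum_i\ell_i\boldsymbol z_i^2\Big)^{1+\alpha/2}.
$$

The right-hand side tends to infinity by (4). Since $U_n$ is tight, $Z_n(v)\to\infty$ in probability for every $v$.

**Example B.2** ($\beta=1/5$, $d\ge2$). It suffices to treat $d=2$, since the sets $M(x)$ can be placed in a plane of $\mathbb R^d$. Index directions by their angle $\theta\in[-\pi,\pi]$. Choose a smooth $\phi\ge0$ with compact support in $\mathbb R\setminus\{0\}$ such that $\phi(1/z)=1$ whenever $V_K/2\le z^2\le c_K^2$. Fix $r>\sup|\phi''|$, and put

$$
m(x,\theta)=r+\chi(x)\,x^2\phi(\theta/x)\quad(x\ne0),
\qquad m(0,\theta)=r.
$$

If the support of $\chi$ is small enough, $m(x,\cdot)$ equals $r$ near $\pm\pi$, so it is smooth and periodic. It satisfies $m+\partial_\theta^2m>0$, and is therefore the support function of a planar convex compact set $M(x)$.

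For each fixed $\theta$, the function $m(\cdot,\theta)$ is constant near zero. For $x\ne0$ and $t=\theta/x$, the first two $x$-derivatives of $x^2\phi(\theta/x)$ are

$$
x\big(2\phi(t)-t\phi'(t)\big)
\qquad\text{and}\qquad
2\phi(t)-2t\phi'(t)+t^2\phi''(t).
$$

Hence Assumption C holds and $m''(0,\cdot)=0$.

Now compare the angles $\theta=h$ and $\theta=0$. On $G$,

$$
\sqrt N\big(b(h)-b(0)\big)
=c^{5/2}\sum_{i:\,\boldsymbol z_i\neq0}\ell_i\boldsymbol z_i^2\phi(1/\boldsymbol z_i)
\ge c^{5/2}\Big(\sum_i\ell_i\boldsymbol z_i^2-\frac{V_K}2\Big),
$$

and the last expression tends to $c^{5/2}V_K/2$. By Theorem 4.4(i), $U_n(h)-U_n(0)\to0$ in probability. Thus $Z_n(h)-Z_n(0)\ge c^{5/2}V_K/4$ with probability tending to one, although $h\to0$. The processes $Z_n$ have continuous paths but are not tight in the uniform metric.

## References

Audibert, J.-Y. and A. B. Tsybakov (2007). Fast learning rates for plug-in classifiers. *Ann. Statist. 35*, 608–633.

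Fan, J. (1993). Local linear regression smoothers and their minimax efficiencies. *Ann. Statist. 21*, 196–216.

Fan, J. and I. Gijbels (1996). *Local Polynomial Modelling and Its Applications.* London: Chapman & Hall.

Hall, P. and J. S. Marron (1997). On the role of the shrinkage parameter in local linear smoothing. *Probab. Theory Related Fields 108*, 495–516.

Hansen, B. E. (2004). Nonparametric estimation of smooth conditional distributions. Working paper, University of Wisconsin.

Jain, N. C. and M. B. Marcus (1975). Central limit theorems for $C(S)$-valued random variables. *J. Funct. Anal. 19*, 216–231.

Kallenberg, O. (2002). *Foundations of Modern Probability* (2nd ed.). New York: Springer.

Kurisu, D., Y. Okamoto, and T. Otsu (2025). Random sets from the perspective of metric statistics. arXiv:2511.13440, revised October 2026.

Li, Q., I. Molchanov, F. Molinari, and S. Peng (2018). Local regression smoothers with set-valued outcome data. Manuscript, September 17, 2018. A later version appeared in *Internat. J. Approx. Reason. 128* (2021).

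Ruppert, D. and M. P. Wand (1994). Multivariate locally weighted least squares regression. *Ann. Statist. 22*, 1346–1370.

Seifert, B. and T. Gasser (1996). Finite-sample variance of local polynomials: analysis and solutions. *J. Amer. Statist. Assoc. 91*, 267–275.
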